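# SHARP BOUNDS FOR OPTIMAL CONDITIONING IN THE CONVEX CLASS, WITH ONE OR SEVERAL SECANT EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:**

For one secant equation in more than two variables, Schnabel proved that confining Davidon's optimally conditioned update to the convex class raises the relative condition number by a factor less than 32/27. We determine the exact worst case for $p$ independent secant equations in $n>p$ variables, provided they have a symmetric positive definite solution. We compare with all such solutions, measuring each by the ratio of its extreme relative eigenvalues, with the value 1 included among them. If $k$ is the optimal value and $k'$ is the optimal value in the convex class, then $(k'+1)^2/k'\le 4(2k+1)^3/(27k^2)$ for $p=1$, and $k'+\sqrt{k'}\le 2k$ for every $p\ge2$. Both bounds are attained for every $k\ge 1$. We also show that one fixed update between the DFP and the BFGS, the block form of Hoshino's, is within a factor $2/\sqrt3$ of optimal in every unitarily invariant norm of the logarithm of the relative change. No rule that chooses between the DFP and the BFGS has a smaller factor valid for all these norms.

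## 1. Introduction

A quasi-Newton method revises a symmetric positive definite (s.p.d.) inverse Hessian approximation $H$ so that the new matrix maps a given vector $y$ to a given vector $s$. The usual candidates are the members of Broyden's (1970) family,

$$\bar H(\phi)=H-\frac{Hyy^TH}{y^THy}+\frac{ss^T}{y^Ts}+\phi\,(y^THy)\,vv^T,\qquad v=\frac{s}{y^Ts}-\frac{Hy}{y^THy}. \tag{1.1}$$

The values $\phi\in[0,1]$ give the convex class (Fletcher (1970)). Its endpoints are the DFP update, $\phi=0$, and the BFGS update, $\phi=1$.

Davidon (1975) proposed choosing $\phi$ to minimize the condition number of $H^{-1/2}\bar H(\phi)H^{-1/2}$. His choice can leave the convex class. Schnabel (1976, Theorem 3.5) showed that little is gained by leaving it: in dimension $n>2$, the best member of the convex class has condition number less than $32/27$ times Davidon's.

Later work on conditioning allowed $H$ to be rescaled, or changed the measure (Oren and Spedicato (1976), Dennis and Wolkowicz (1993), Wolkowicz (1994)). These papers treat one secant equation. Updates satisfying $p$ secant equations at once, $\bar HY=S$ with $S,Y\in R^{n\times p}$, were developed by Schnabel (1983) and are used in block methods (Gower and Gondzio (2014), Gao and Goldfarb (2018)). We know of no earlier counterpart of the $32/27$ theorem for them.

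In this paper we find exactly how much conditioning can be lost in the convex class, for any $p<n$ and any data with $Y^TS$ s.p.d. We use Schnabel's measure $K$, recalled in (2.4). Let $K(\mathrm{OC})$ be its minimum over all s.p.d. solutions of the secant equations, and $K(\mathrm{OCX})$ its minimum over the convex combinations of the DFP and BFGS updates. For $p=1$ we obtain the best bound on $K(\mathrm{OCX})$ at each value of $K(\mathrm{OC})$. It implies

$$K(\mathrm{OCX})-1\le \tfrac{32}{27}\,\bigl(K(\mathrm{OC})-1\bigr),$$

and hence Schnabel's inequality. For $p\ge2$ the factor $32/27$ fails, but the loss does not grow with $p$. The best bound is

$$K(\mathrm{OCX})+\sqrt{K(\mathrm{OCX})}\le 2K(\mathrm{OC}).$$

A condition number records only two eigenvalues, while a block update may move $2p$ of them. We therefore also consider the measures $\|\log(H^{-1/2}\bar HH^{-1/2})\|$, where the norm is any unitarily invariant one. We prove that the block form of Hoshino's (1972) update, which lies between the DFP and the BFGS, is within a factor $2/\sqrt3$ of optimal for all these measures at once. The factor is sharp for the spectral and trace norms.

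Section 2 describes the updates and proves the estimate on which both results rest. Section 3 contains the two results, Theorems 3.4 and 3.8. Section 4 discusses their use and their limits.

## 2. Optimal Conditioning with Several Secant Equations

We assume throughout that

$$1\le p<n,\qquad H\in R^{n\times n}\text{ is s.p.d.},\qquad S,Y\in R^{n\times p},\qquad Y^TS\text{ is s.p.d.} \tag{2.1}$$

We call $X$ *feasible* if it is s.p.d. and $XY=S$. When $Y$ has full column rank, the last condition in (2.1) is necessary for a feasible matrix to exist. We write $A\preceq A'$ when $A'-A$ is positive semidefinite, $\kappa$ for the spectral condition number, and $|\cdot|$ for Euclidean length. Put

$$a=Y^THY,\qquad b=Y^TS,\qquad c=S^TH^{-1}S,\qquad V=Sb^{-1}-HYa^{-1}.$$

The block DFP, BFGS and Hoshino updates are

$$\begin{aligned}
D(H)&=H-HYa^{-1}Y^TH+Sb^{-1}S^T,\\
B(H)&=(I-Sb^{-1}Y^T)H(I-Yb^{-1}S^T)+Sb^{-1}S^T=D(H)+VaV^T,\\
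G(H)&=H-(HY+S)(a+b)^{-1}(HY+S)^T+2Sb^{-1}S^T .
\end{aligned}\tag{2.2}$$

The family (1.1) becomes

$$\bar H(\phi)=(1-\phi)D(H)+\phi B(H), \tag{2.3}$$

and the *convex class* again means $\phi\in[0,1]$. We also use the set

$$\mathcal C=\{N=N^T:\ D(H)\preceq N\preceq B(H)\}$$

of all updates *between* the DFP and the BFGS. It contains the convex class. The two coincide when $V$ has rank at most one, and so whenever $p=1$.

Let $X$ be feasible, and let $\lambda_{\min},\lambda_{\max}$ be the extreme eigenvalues of $H^{-1/2}XH^{-1/2}$. Following equation (2.6) of Schnabel (1976), define

$$K(X)=\frac{\max\{\lambda_{\max},1\}}{\min\{\lambda_{\min},1\}}. \tag{2.4}$$

This is the condition number of $H^{-1/2}XH^{-1/2}$ whenever $\lambda_{\min}\le1\le\lambda_{\max}$, for example whenever $X-H$ is singular. We set

$$K(\mathrm{OC})=\min_{X\text{ feasible}}K(X),\qquad K(\mathrm{OCX})=\min_{0\le\phi\le1}K(\bar H(\phi)).$$

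The first minimum exists because $K(X)\le k$ confines $X$ to the compact set $k^{-1}H\preceq X\preceq kH$. For $p=1$ and $n>2$, $K(\mathrm{OC})$ is at most the condition number achieved by Davidon's update.

Two normalizations will be used. First, replacing $Y,S,X$ by $H^{1/2}Y$, $H^{-1/2}S$, $H^{-1/2}XH^{-1/2}$ lets us take $H=I$. Second, neither feasibility nor (2.2) changes when $(S,Y)$ is replaced by $(ST,YT)$ with $T$ nonsingular. So we may also take $a=I$, or instead $b=I$. When $H=I$ and $a=I$,

$$Y^TV=0,\qquad S=(Y+V)b,\qquad V^TV=b^{-1}cb^{-1}-I. \tag{2.5}$$

The first two lemmas are block forms of familiar facts.

**Lemma 2.1** Every $N\in\mathcal C$ is feasible and has $K(N)=\kappa(H^{-1/2}NH^{-1/2})$. Also $G(H)\in\mathcal C$, and if $H=I$, $a=I$, then

$$G(I)=D(I)+Vb(I+b)^{-1}V^T. \tag{2.6}$$

*Proof* Take $H=I$, $a=I$. Then $D(I)$ maps $Y$ to $S$. It is the sum of the semidefinite matrices $I-YY^T$ and $Sb^{-1}S^T$, which have no common nonzero null vector because $b$ is nonsingular. Hence $D(I)$ is feasible.

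If $N\in\mathcal C$, then $0\preceq N-D(I)\preceq VV^T$. Since $V^TY=0$, this gives $(N-D(I))Y=0$, so $N$ is feasible. If $Y^Tx=0$, then $x^TNx\ge x^TD(I)x\ge|x|^2$. If $S^Tx=0$, then $x^TNx\le x^TB(I)x=|x|^2$. As $p<n$, it follows that $\lambda_{\min}\le1\le\lambda_{\max}$.

Finally, $Y+S=Y(I+b)+Vb$ by (2.5), and expansion gives

$$(Y+S)(I+b)^{-1}(Y+S)^T=YY^T+Sb^{-1}S^T-Vb(I+b)^{-1}V^T.$$

This proves (2.6). Since $0\preceq b(I+b)^{-1}\preceq I$, we have $G(I)\in\mathcal C$. ∎

These block updates are built from ordinary ones. Choose $T$ so that $a=I$ and $b=\mathrm{diag}(t_1,\dots,t_p)$. The correction (1.1) formed from the columns $s_i,y_i$ then annihilates $y_j$ for $j\ne i$, so successive corrections simply add. Thus (2.3) results from $p$ updates (1.1) with the same $\phi$. Likewise $G(H)$ results from $p$ updates in the convex class with Hoshino's parameters $\phi_i=t_i/(1+t_i)$.

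**Lemma 2.2** Let $D^*,G^*$ denote the formulas $D,G$ with $S$ and $Y$ interchanged. Then $B(H)^{-1}=D^*(H^{-1})$ and $G(H)^{-1}=G^*(H^{-1})$.

*Proof* Take $H=I$ and omit the arguments. Both $D^*B$ and $G^*G$ fix the columns of $Y$.

If $S^Tx=0$, then $Bx=x-Sb^{-1}Y^Tx$ and $D^*x=x+Yb^{-1}Y^Tx$. Hence $D^*Bx=x$.

If $(Y+S)^Tx=0$, then $Gx=x+2Sb^{-1}S^Tx$ and $G^*x=x+2Yb^{-1}Y^Tx$. Hence $G^*Gx=x$.

The null spaces of $S^T$ and $(Y+S)^T$ are each complementary to the range of $Y$, because $b$ and $a+b$ are nonsingular. ∎

Now let $X$ be feasible with $mH\preceq X\preceq MH$. Taking $H=I$ and using $(X-mI)(MI-X)\succeq0$, we find

$$ma\preceq b\preceq Ma,\qquad c\preceq(m+M)b-mMa. \tag{2.7}$$

Conversely, for $0<m\le M$, the inequality for $c$ implies that such an $X$ exists (Bousselmi, Hendrickx and Glineur (2023), Theorem 3.3). We need the converse only in section 4. The next lemma uses (2.7) to reduce eigenvalue bounds to an inequality in one real variable, whatever the value of $p$.

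**Lemma 2.3** Let $H=I$, $a=I$, and let $X$ be feasible with $mI\preceq X\preceq MI$, $m>0$. Let $\gamma>0$, $\Lambda>M$, and let $f$ be a nonnegative function on $[m,M]$ with

$$(t-m)(M-t)\left[f(t)+\frac{\Lambda t}{\Lambda-t}\right]\le(\Lambda-\gamma)\,t^2,\qquad m\le t\le M. \tag{2.8}$$

Then $N=\gamma(I-YY^T)+Sb^{-1}S^T+Vf(b)V^T$ satisfies $N\preceq\Lambda I$.

*Proof* Write $x=Yu+q$ with $Y^Tq=0$, and put $\omega=V^Tq$. By (2.5), $V^Tx=\omega$ and $S^Tx=b(u+\omega)$. Hence

$$x^TNx-\Lambda|x|^2=(\gamma-\Lambda)|q|^2+\omega^Tf(b)\omega+(u+\omega)^Tb(u+\omega)-\Lambda|u|^2 .$$

The eigenvalues of $b$ lie in $[m,M]$. So the maximum over $u$ of the last two terms together is $\omega^T\Lambda b(\Lambda I-b)^{-1}\omega$. Let $g(t)>0$ be the bracket in (2.8). It now suffices to show that $Vg(b)V^T\preceq(\Lambda-\gamma)I$.

By (2.5) and (2.7), $V^TV\preceq b^{-2}(b-mI)(MI-b)$. Therefore (2.8) gives

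$$g(b)^{1/2}V^TVg(b)^{1/2}\preceq(\Lambda-\gamma)I.$$

The matrix on the left has the same nonzero eigenvalues as $Vg(b)V^T$. ∎

## 3. The Loss From Restricting to the Convex Class

For $k\ge1$, define $F_p(k)$ to be the solution $F\ge1$ of

$$\frac{(F+1)^2}{F}=\frac{4(2k+1)^3}{27k^2}\quad\text{if }p=1,\qquad\qquad F+\sqrt F=2k\quad\text{if }p\ge2. \tag{3.1}$$

In each equation the two sides agree at $F=k=1$ and are strictly increasing on $[1,\infty)$. So $F_p$ is well defined and strictly increasing, with $F_p(1)=1$.

In section 3.1 we show that $K(\mathrm{OCX})\le F_p(K(\mathrm{OC}))$, and in section 3.2 that equality occurs. In section 3.3 we turn to measures that involve all the eigenvalues.

### 3.1 A well conditioned member of the convex class

We first bound two updates of multiples of $H$. We then observe that an average of the two is a member of the convex class of $H$ itself. Averages of scaled updates also appear, for $p=1$, in Wolkowicz (1994).

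**Lemma 3.1** Let $H=I$, and let $X$ be feasible with $mI\preceq X\preceq MI$, $0<m<M$. Put $k=M/m$. Then

$$\kappa(D(MI))\le F_p(k),\qquad \kappa(B(mI))\le F_p(k).$$

*Proof* The matrix $X^{-1}$ maps $S$ to $Y$ and has its eigenvalues in $[1/M,1/m]$. By Lemma 2.2, $B(mI)^{-1}=D^*(m^{-1}I)$. So the second bound follows from the first. To prove the first, take $Y^TY=I$ and write

$$N=D(MI)=M(I-YY^T)+Sb^{-1}S^T .$$

*Case 1: $p\ge2$.* The symmetric matrix $X-Sb^{-1}S^T$ annihilates $Y$ and is at most $MI$. It is therefore at most $M(I-YY^T)$. This gives $N\succeq X\succeq mI$.

Let $z=\sqrt{F_p(k)}$, so that $z>1$ and $m(z^2+z)=2M$. Then $\Lambda=mz^2>M$, and

$$\begin{aligned}(\Lambda-M)\,t\,(\Lambda-t)-\Lambda(t-m)(M-t)&=Mt^2+\Lambda(\Lambda-2M-m)t+\Lambda mM\\&=M(t-mz)^2\ \ge\ 0 .\end{aligned}$$

This is (2.8) with $f=0$ and $\gamma=M$. Hence $N\preceq mz^2I$, and $\kappa(N)\le z^2$.

*Case 2: $p=1$.* Write $V=\omega e$, where $e$ is a unit vector orthogonal to $Y$. The plane spanned by $Y$ and $e$ is invariant under $N$, which has there the matrix

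$$\begin{pmatrix} b& b\omega\\ b\omega& M+b\omega^2\end{pmatrix}.$$

By (2.5) its trace is $M+c/b$, and its determinant is $Mb$. Its diagonal entries lie on either side of $M$, so its eigenvalues do too. On the orthogonal complement of the plane, $N$ is multiplication by $M$. Thus $\kappa=\kappa(N)$ is the ratio of the two eigenvalues on the plane.

Put $\xi=mM/b\in[m,M]$. By (2.7) and the arithmetic-geometric mean inequality,

$$\frac{(\kappa+1)^2}{\kappa}=\frac{(M+c/b)^2}{Mb}\le\frac{\xi\,(2M+m-\xi)^2}{mM^2}\le\frac{4(2M+m)^3}{27mM^2}=\frac{4(2k+1)^3}{27k^2}.$$

Hence $\kappa\le F_1(k)$. ∎

**Lemma 3.2** Let $X$ be feasible with $mH\preceq X\preceq MH$, where $0<m\le1\le M$ and $m<M$. Then

$$\phi=\frac{m(M-1)}{M-m} \tag{3.2}$$

lies in $[0,1]$, and $K(\bar H(\phi))\le F_p(M/m)$.

*Proof* Take $H=I$, and let $\theta=(M-1)/(M-m)\in[0,1]$. Then $\theta m+(1-\theta)M=1$. So $\phi=\theta m$ and $1-\phi=(1-\theta)M$ are both nonnegative.

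By (2.2), $D(\gamma I)-Sb^{-1}S^T$ and $B(\gamma I)-Sb^{-1}S^T$ are proportional to $\gamma$. Therefore

$$\bar H(\phi)=(1-\theta)\,D(MI)+\theta\,B(mI).$$

The s.p.d. matrices with $\lambda_{\max}\le F\lambda_{\min}$ form a convex set, because $\lambda_{\max}$ is convex and $\lambda_{\min}$ is concave. Lemma 3.1 now gives $\kappa(\bar H(\phi))\le F_p(M/m)$, and Lemma 2.1 completes the proof. ∎

### 3.2 The worst case

Lemma 3.2 compares the one-parameter convex class with every feasible matrix. We now show that its bound cannot be lowered, even if we may choose from all of $\mathcal C$ and need compete only with the family (2.3).

**Lemma 3.3** Let $1\le p<n$ and $k>1$. There are data satisfying (2.1), and a feasible $X=\bar H(\phi)$ with $\phi<0$, such that $K(X)=k$ and $K(N)\ge F_p(k)$ for all $N\in\mathcal C$.

*Proof* Put $m=1/k$. For $t\in(m,1)$ let $\beta=\sqrt{(t-m)(1-t)}$, and set

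$$H=I,\qquad X=\begin{pmatrix}t&\beta\\ \beta&1+m-t\end{pmatrix}\oplus mI_{p-1}\oplus I_{n-p-1},\qquad Y=(e_1,e_3,\dots,e_{p+1}),\qquad S=XY.$$

Here $Y=e_1$ if $p=1$. The first block of $X$ has eigenvalues $m$ and $1$, so $K(X)=k$.

The only nonzero column of $V$ is $(\beta/t)e_2$. Hence $\mathcal C$ is the convex class, and

$$\bar H(\phi)=\begin{pmatrix}t&\beta\\ \beta&\beta^2/t+\mu\end{pmatrix}\oplus mI_{p-1}\oplus I_{n-p-1},\qquad \mu=1+\phi\beta^2/t^2 . \tag{3.3}$$

The choice $\phi=t/(t-1)$ gives $X$. Members of $\mathcal C$ have $\mu\ge1$. The first block of (3.3) has determinant $t\mu$ and trace $\mu+\nu$, where $\nu=1+m-m/t\in(0,1)$.

*Case 1: $p\ge2$.* Let $z=\sqrt{F_p(k)}$. Then $1<z<k$, so we may take $t=mz$. For $\mu=1$, the characteristic polynomial of the first block takes at $mz^2$ the value

$$mz(z-1)\,[\,mz(z+1)-2\,]=0.$$

So $mz^2$ is an eigenvalue of $D(I)$, and every $N\in\mathcal C$ has an eigenvalue at least $mz^2$. Since $Ne_3=me_3$, we get $K(N)\ge z^2$.

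*Case 2: $p=1$.* Take $t=3m/(2+m)$. The condition number $\kappa$ of the first block satisfies

$$\frac{(\kappa+1)^2}{\kappa}=\frac{(\mu+\nu)^2}{t\mu}.$$

The right side is increasing for $\mu\ge1$, because $\nu<1$. At $\mu=1$ it equals $4(2+m)^3/(27m)=4(2k+1)^3/(27k^2)$. Hence $K(N)\ge F_1(k)$. ∎

We can now state the first main result.

**Theorem 3.4** Let $H\in R^{n\times n}$ be s.p.d., $1\le p<n$, and let $S,Y\in R^{n\times p}$ with $Y^TS$ s.p.d. Let $K$ and $F_p$ be defined by (2.4) and (3.1). Then

$$K(\mathrm{OCX})\le F_p\bigl(K(\mathrm{OC})\bigr). \tag{3.4}$$

For all such $n,p$ and every $k\ge1$, there are data with $K(\mathrm{OC})=k$ for which equality holds. Furthermore,

$$K(\mathrm{OCX})-1\le C_p\,\bigl(K(\mathrm{OC})-1\bigr),\qquad C_1=\tfrac{32}{27},\quad C_p=2\ \text{ for } p\ge2, \tag{3.5}$$

and $C_p$ is the least upper bound of $K(\mathrm{OCX})/K(\mathrm{OC})$.

*Proof* We have $K(\mathrm{OC})=1$ exactly when $S=HY$, and then every $\bar H(\phi)$ equals $H$. Otherwise apply Lemma 3.2 to an optimal $X$, with $M$ and $m$ the numerator and denominator of (2.4). This gives (3.4).

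For the data of Lemma 3.3,

$$F_p(k)\le K(\mathrm{OCX})\le F_p(K(\mathrm{OC}))\le F_p(k).$$

So equality holds throughout, and $K(\mathrm{OC})=k$ because $F_p$ is strictly increasing.

For $p\ge2$, $F_p(k)=2k-\sqrt{F_p(k)}\le2k-1$. For $p=1$, put $E=1+\frac{32}{27}(k-1)$. Then

$$\frac{(E+1)^2}{E}-\frac{4(2k+1)^3}{27k^2}=\frac{4(k-1)^2(8k+5)}{27k^2(32k-5)}\ge0,$$

so $F_1(k)\le E$. This proves (3.5). Finally, (3.1) shows that $F_p(k)/k\to C_p$ as $k\to\infty$. ∎

### 3.3 Measures that involve all the eigenvalues

For a unitarily invariant norm $\|\cdot\|$, define

$$d(H,X)=\|\log(H^{-1/2}XH^{-1/2})\|. \tag{3.6}$$

The Frobenius norm gives the Riemannian distance between s.p.d. matrices, and the spectral norm gives Thompson's distance. The trace norm gives $\log K(X)$ when at most one relative eigenvalue lies on each side of $1$.

Write $\|A\|_{(\ell)}$ for the sum of the $\ell$ largest singular values of $A$. We use two standard theorems.

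* *Fan's dominance theorem* (Bhatia (1997), section IV.2). If $\|A\|_{(\ell)}\le\|A'\|_{(\ell)}$ for all $\ell$, then $\|A\|\le\|A'\|$ for every unitarily invariant norm.
* *Rellich's theorem* (Kato (1976), chapter II, section 6). A real analytic family of real symmetric matrices on an interval has real analytic eigenvalues and a corresponding real analytic orthonormal basis of eigenvectors.

The argument has two steps. We first treat the spectral norm. We then bound how fast the spectrum of Hoshino's update can move when a single eigenvalue of $X$ moves.

**Lemma 3.5** Let $H=I$, and let $X$ be feasible with $\|\log X\|_{(1)}\le\rho$. Then $\|\log G(I)\|_{(1)}\le2\rho/\sqrt3$.

*Proof* If $\rho=0$, then $S=Y$ and $G(I)=I$. Let $\rho>0$, and put

$$m=e^{-\rho},\quad M=e^{\rho},\quad \tau=\frac{2\rho}{\sqrt3},\quad \Lambda=e^\tau>M,\quad \sigma=\cosh\tau+2\cosh\frac\tau2-1 .$$

Expand $\sigma$ and $2\cosh\rho$ in powers of $\tau$. Both have constant term $2$. For $j\ge1$, the coefficients of $\tau^{2j}/(2j)!$ are $1+2\cdot4^{-j}$ and $2(3/4)^j$ respectively. Now $4^j+2\ge2\cdot3^j$: equality holds for $j=1,2$, and $4^j\ge2\cdot3^j$ for $j\ge3$. Hence $2\cosh\rho\le\sigma$, and

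$$(t-m)(M-t)\le\sigma t-t^2-1\qquad\text{for }t>0.$$

By (2.6), $G(I)$ is the matrix of Lemma 2.3 with $\gamma=1$ and $f(t)=t/(1+t)$. So (2.8) will follow if

$$Q(t)=(\Lambda-1)\,t\,(1+t)(\Lambda-t)-(\sigma t-t^2-1)\bigl(2\Lambda+(\Lambda-1)t\bigr)\ge0 .$$

Let $\zeta=\sqrt\Lambda$, so that $2\Lambda\sigma=\zeta^4+2\zeta^3-2\zeta^2+2\zeta+1$. The cubic terms of $Q$ cancel, and

$$\begin{aligned}Q(t)&=\bigl[\Lambda^2+1-(\Lambda-1)\sigma\bigr]t^2+\bigl[\Lambda^2-1-2\Lambda\sigma\bigr]t+2\Lambda\\&=\frac{\bigl[(\zeta^3-\zeta^2+\zeta+1)\,t-2\zeta^2\bigr]^2}{2\zeta^2}\ \ge\ 0 .\end{aligned}$$

Therefore $G(I)\preceq\Lambda I$. The same argument applies to $X^{-1}$ with $S$ and $Y$ interchanged. By Lemma 2.2 it gives $G(I)^{-1}\preceq\Lambda I$. ∎

**Lemma 3.6** Let $S_0,Y_0\in R^{n\times p}$ with $Y_0^TS_0=I$. Let $w$ be a unit vector and $P=ww^T$. For real $\alpha$, let $G_\alpha$ be the update $G(I)$ formed from

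$$Y=e^{-\alpha P/2}Y_0,\qquad S=e^{\alpha P/2}S_0 .$$

Then for every $\ell$,

$$\|\log G_\alpha\|_{(\ell)}\le\|\log G_0\|_{(\ell)}+\frac{2}{\sqrt3}\,|\alpha| .$$

*Proof* We have $Y^TS=I$ for all $\alpha$. Put $U=Y+S$ and $R=Y^TU=I+Y^TY$, and write $G=G_\alpha$. By (2.2) and Lemma 2.2,

$$G=I-UR^{-1}U^T+2SS^T,\qquad G^{-1}=I-U(I+S^TS)^{-1}U^T+2YY^T. \tag{3.7}$$

Let $\lambda_j>0$ and $z_j$ be analytic eigenvalues and orthonormal eigenvectors of $G$. Primes denote derivatives in $\alpha$. We shall show that

$$\sum_{j=1}^n|(\log\lambda_j)'|\le\frac2{\sqrt3}. \tag{3.8}$$

Integration then gives $\sum_j|\log\lambda_j(\alpha)-\log\lambda_j(0)|\le2|\alpha|/\sqrt3$, which implies the lemma.

We first compute the derivatives. We have

$$S'=\tfrac12PS,\qquad U'=\tfrac12P(S-Y),\qquad R'=-Y^TPY.$$

Let $(\lambda,z)$ be one of the eigenpairs, and put $u=R^{-1}U^Tz$. Then

$$\lambda'=z^TG'z=-z^TP(S-Y)u-(Yu)^TP(Yu)+2z^TPSS^Tz .$$

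The equation $Gz=\lambda z$ says that $2SS^Tz=(\lambda-1)z+(Y+S)u$. Substituting this,

$$\lambda'=\lambda\,z^TPz-(z-Yu)^TP(z-Yu).$$

Let $h=w-UR^{-1}Y^Tw$, so that $w^T(z-Yu)=h^Tz$. With $w_j=w^Tz_j$ and $h_j=h^Tz_j$ we obtain

$$(\log\lambda_j)'=w_j^2-h_j^2/\lambda_j . \tag{3.9}$$

We next relate $h$ to $w$. Let $g=(I+G)^{-1}h$. Since $U=(I+G)Y$ and $Y^Th=0$, we have $U^Tg=0$. This has two consequences.

First, $w-h$ lies in the range of $U$, so $g^Tw=g^Th$. That is,

$$\sum_j\frac{w_jh_j}{1+\lambda_j}=\sum_j\frac{h_j^2}{1+\lambda_j}. \tag{3.10}$$

Second, $S^Tg=-Y^Tg$, so (3.7) gives $g^TGg=g^TG^{-1}g$. That is,

$$0=\sum_j\frac{\lambda_j-\lambda_j^{-1}}{(1+\lambda_j)^2}\,h_j^2=\sum_j\left(\frac2{1+\lambda_j}-\frac1{\lambda_j}\right)h_j^2 . \tag{3.11}$$

Define vectors $x,q$ by $x_j=|w_j|$ and $q_j=|h_j|/\sqrt{\lambda_j}$, and put $r=|q|^2$. Then $|x|=1$. By (3.11), (3.10) and $1+\lambda_j\ge2\sqrt{\lambda_j}$,

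$$r=\sum_j\frac{2w_jh_j}{1+\lambda_j}\le x^Tq .$$

Finally, (3.9) and the Cauchy-Schwarz inequality give

$$\begin{aligned}\sum_j|(\log\lambda_j)'|=\sum_j|x_j^2-q_j^2|&\le|x-q|\,|x+q|\\&=\sqrt{(1+r)^2-4(x^Tq)^2}\ \le\ \sqrt{1+2r-3r^2}\ \le\ \frac2{\sqrt3}.\end{aligned}$$

This is (3.8). ∎

The constant $2/\sqrt3$ is known as the norm of triangular truncation on $2\times2$ matrices (Angelos, Cowen and Narayan (1992)). That operation replaces one entry by zero. To first order, this is what the convex class does to a small change, and it gives our lower bound.

**Lemma 3.7** Let $1\le p<n$ and $C<2/\sqrt3$. Let $d$ be defined by the spectral norm or by the trace norm. There are data satisfying (2.1), and a feasible $X$, such that $d(H,N)>C\,d(H,X)$ for all $N\in\mathcal C$.

*Proof* Let $A$ be a symmetric $2\times2$ matrix, and let $A_0$ be $A$ with its $(2,2)$ entry replaced by zero. For small $\epsilon>0$ take $H=I$, $X=(I_2+\epsilon A)\oplus I_{n-2}$, $Y$ as in Lemma 3.3, and $S=XY$.

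Every $N\in\mathcal C$ is then the direct sum of $I_{n-2}$ and a first block of the form in (3.3), with $t=1+\epsilon A_{11}$, $\beta=\epsilon A_{12}$ and $\phi\in[0,1]$. That block is $I_2+\epsilon A_0+O(\epsilon^2)$. So $d(H,N)/d(H,X)\to\|A_0\|/\|A\|$ as $\epsilon\to0$, uniformly in $N$.

For the spectral and trace norms respectively, choose

$$A=\frac1{\sqrt3}\begin{pmatrix}1&\sqrt2\\ \sqrt2&-1\end{pmatrix},\qquad A=\frac13\begin{pmatrix}2&\sqrt2\\ \sqrt2&1\end{pmatrix}.$$

In the first case $A$ has eigenvalues $\pm1$, and $A_0$ has eigenvalues $2/\sqrt3$ and $-1/\sqrt3$. In the second, $A$ has eigenvalues $1$ and $0$, and $A_0$ has eigenvalues $(1\pm\sqrt3)/3$. In both cases $\|A_0\|/\|A\|=2/\sqrt3$. ∎

We combine Lemmas 3.5 and 3.6 through the standard splitting of $\|\cdot\|_{(\ell)}$ into a spectral norm part and a trace norm part (Bhatia (1997), section IV.2). This yields the second main result.

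**Theorem 3.8** Let $H\in R^{n\times n}$ be s.p.d., $1\le p<n$, and let $S,Y\in R^{n\times p}$ with $Y^TS$ s.p.d. Then the update $G(H)$ in (2.2) lies between the DFP and BFGS updates. For every s.p.d. $X$ with $XY=S$, and every unitarily invariant norm in (3.6),

$$d\bigl(H,G(H)\bigr)\le\frac2{\sqrt3}\;d(H,X).$$

For all such $n,p$, and for both the spectral norm and the trace norm, no rule that selects an update from $\mathcal C$ satisfies this inequality for all data with a smaller constant.

*Proof* The first and last assertions are Lemmas 2.1 and 3.7. For the inequality, take $H=I$ and $b=I$. Write

$$\log X=\sum_j\rho_jv_jv_j^T,\qquad |\rho_1|\ge\dots\ge|\rho_n|,$$

with the $v_j$ orthonormal. Fix $\ell$, and put

$$\rho=|\rho_\ell|,\qquad \alpha_j=\operatorname{sign}(\rho_j)\,(|\rho_j|-\rho)\quad(j\le\ell),\qquad \Delta=\sum_{j\le\ell}\alpha_jv_jv_j^T .$$

Let $X_0=e^{-\Delta}X$, $Y_0=e^{\Delta/2}Y$ and $S_0=e^{-\Delta/2}S$. Since $\Delta$ commutes with $X$, the matrix $X_0$ is s.p.d., and

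$$X_0Y_0=S_0,\qquad Y_0^TS_0=I,\qquad \|\log X_0\|_{(1)}=\rho .$$

By Lemma 3.5, the update $G_0$ formed from $(S_0,Y_0)$ has $\|\log G_0\|_{(\ell)}\le2\ell\rho/\sqrt3$.

We recover $(S,Y)$ from $(S_0,Y_0)$ by $\ell$ deformations of the kind in Lemma 3.6, taking $w=v_j$ and $\alpha=\alpha_j$ for $j=1,\dots,\ell$. Hence

$$\|\log G(I)\|_{(\ell)}\le\frac2{\sqrt3}\Bigl(\ell\rho+\sum_{j\le\ell}|\alpha_j|\Bigr)=\frac2{\sqrt3}\,\|\log X\|_{(\ell)} .$$

This holds for every $\ell$, so Fan's dominance theorem completes the proof. ∎

## 4. Summary and recommendations

The case for remaining in the convex class extends to any number of secant equations. Under (2.1), doing so multiplies the excess $K-1$ by at most $32/27$ for one equation, and by at most $2$ for several. The exact worst case is given by (3.1).

When the condition number is the concern, a suitable update can be found from $p\times p$ matrices alone. Minimize $M/m$ subject to

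$$0<m\le1\le M,\qquad c\preceq(m+M)b-mMa.$$

By (2.7) and its converse, the minimum is $K(\mathrm{OC})$. If it equals $1$, keep $H$. Otherwise the parameter (3.2) meets the bound (3.4). The minimization need not be exact, since any admissible pair with $m<M$ gives $K(\bar H(\phi))\le F_p(M/m)$.

When the whole spectrum matters, or no particular measure is preferred, Theorem 3.8 supports the use of $G(H)$. It has no parameter to choose, and it is within $16$ percent of the least possible change in every measure (3.6). For $p\ge2$ it generally lies outside the one-parameter family (2.3), although it is composed of $p$ rank two updates from the convex class.

The results have several limits. The measure $K$ includes the value $1$ among the eigenvalues, so a competitor $X$ gains nothing by moving its whole spectrum to one side of $1$. This convention is what allows Theorem 3.4 to cover $n=2$, which Schnabel (1976) excludes for the ordinary condition number. We have shown that $2/\sqrt3$ is sharp for the spectral and trace norms, but a smaller constant may hold for others, such as the Frobenius norm. Finally, both theorems concern a single update, and they make no claim about the convergence or numerical performance of an algorithm that uses it.
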